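\documentclass[sn-mathphys-num]{sn-jnl}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\theoremstyle{thmstyleone}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{thmstyletwo}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{thmstylethree}
\newtheorem{definition}{Definition}

\begin{document}

\title{Completion of Highly Robust Solution Sets in Multi-Objective Programming in Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\abstract{Highly robust solutions of an uncertain multi-objective problem are (weakly) efficient in every scenario, but they may realize only a few of the trade-offs between the objectives. We ask whether alternatives can be added so that the highly robust solutions fill a whole Pareto front, while the existing ones stay highly robust. The uncertainty is linear and objective-wise, and its radius may be divided by a constant. The answer changes between four and five objectives. With at most four objectives, an absolute constant suffices in every Banach space, without convexity or continuity assumptions. With five or more, the best constant equals the dimension of the decision space, whatever the norm, and linear programs already force this value. Every infinite-dimensional Banach space carries a compact five-objective problem for which no constant suffices. Ellipsoidal and polyhedral uncertain sets are treated as well.}

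\keywords{Multi-Objective Optimization, Robust Optimization, Highly Robust Efficiency, Lipschitz Extension}

\maketitle

\section{Introduction}\label{section1}

A decision-maker who faces conflicting objectives and uncertain data needs two things. The chosen solution should remain efficient when the data change, and there should be enough such solutions to express any preference between the objectives. Robust multi-objective optimization offers several concepts for the first purpose; see the survey of Ide and Sch\"obel \cite{ide}. One of the most demanding is highly robust efficiency, which requires efficiency in each scenario. This paper studies whether it is compatible with the second purpose.

The concept goes back to the work of Bitran \cite{bit} on linear problems with interval coefficients. Goberna et al. \cite{gob} estimated the radius of uncertainty up to which a convex problem has a highly robust weakly efficient solution. Dranichak and Wiecek \cite{dra} examined the set of highly robust solutions of a linear problem. Rahimi and Soleimani-damaneh \cite{rah} treated nonsmooth nonconvex problems in Banach spaces under linear objective-wise perturbations. They derived optimality conditions and related high robustness to isolated efficiency. Their model and this relation are our starting point.

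In these works the set of alternatives is given. We ask what can be achieved by enlarging it. \emph{Can every problem with a highly robust solution be enlarged so that each trade-off is realized by a highly robust solution, and so that the old highly robust solutions keep this property?} We call such an enlargement a completion, and we allow the radius of uncertainty to be divided by a constant. To our knowledge, the question has not been considered before.

Let $\kappa_p(X)$ be the best constant for problems with $p$ objectives on a Banach space $X$. We prove that
$$\kappa_p(X)\leq 5\cdot 10^6\quad\text{if } p\leq 4,\qquad\qquad \kappa_p(X)=\dim X\quad\text{if } p\geq 5.$$
The numerical constant has not been optimized. If $p\geq5$ and $\dim X=\infty$, a single compact problem has no completion at any positive radius. The threshold has a geometric cause. Comparable points of a weak Pareto front share a coordinate, so the relevant partial orders have dimension $p-1$. Orders of dimension three can be analyzed through planar graphs. Orders of dimension four include the inclusion order of rectangles, which is rich enough to force the largest possible loss.

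Completion is a vector-valued Lipschitz extension problem for an asymmetric distance, in which the domain of the extension must be chosen too. Extensions of order-preserving Lipschitz maps were studied by Ok \cite{ok} and by Gargiulo and Ok \cite{gar}, in a setting different from ours. We borrow several techniques. The finite-dimensional upper bound uses the formula of McShane \cite{mcs}. The proof for four objectives averages over partitions, in the spirit of Lee and Naor \cite{lee}, and uses a known colouring property of string graphs \cite{abr,dav}. The lower bound uses crossing thin copies of a family of rectangles, a device familiar from incidence constructions \cite{cha,bas}. It was also guided by the role of the Steiner point in chasing nested convex bodies \cite{bub}.

Section \ref{section2} fixes the notation and proves two combinatorial lemmas. Completions are defined and constructed in section \ref{section3}. Section \ref{section4} proves the lower bounds and characterizes the cases in which completion is always possible. Section \ref{section5} deals with other uncertain sets.

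\section{Preliminaries}\label{section2}

Throughout, $X\neq\{0\}$ is a real Banach space with dual $X^*$, and $p\geq2$. We write $co$ for the convex hull. Two classical facts are needed. By Auerbach's lemma, an $n$-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. By the Kadec--Snobar theorem \cite{kad}, every $n$-dimensional subspace of a Banach space is the range of a projection of norm at most $\sqrt n$.

The coordinatewise order is denoted by $\leqq$, and monotonicity of functions refers to this order. In $\mathbb R^p$ we put $e:=(1,\ldots,1)$ and
$$\delta(y,y'):=\max_{1\leq i\leq p}(y_i-y_i').$$
The function $\delta$ satisfies the triangle inequality, and $y\leqq y'+\delta(y,y')e$. A \emph{zigzag of length $k$} in an ordered set is a sequence of $k+1$ elements in which consecutive elements are comparable or equal.

Up to the constants, the first lemma follows from the results of Abrishami et al. \cite{abr} and Davies \cite{dav} on the asymptotic dimension of string graphs. We include a short proof based on the layering method of Klein, Plotkin and Rao \cite{kpr}.

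\begin{lemma}\label{string}
Let $\Gamma$ be the intersection graph of finitely many nonempty connected vertex sets $R_v$ of a finite planar graph. Then $\Gamma$ has a colouring with four colours in which any two vertices joined by a monochromatic path are at distance at most $45$ in $\Gamma$.
\end{lemma}
\begin{proof}
We may assume that $\Gamma$ is connected. Let $V_k$ be the set of vertices at distance $k$ from a fixed root.

Fix $k\geq2$, and let $O$ be the union of the sets $R_v$ with $v\in V_0\cup\dots\cup V_{k-2}$. For $v\in V_k$, choose a neighbour $v'\in V_{k-1}$, and let $R'_v$ be the component of $(R_v\cup R_{v'})\setminus O$ that contains $R_v$. Since $R_v\cup R_{v'}$ is connected and meets $O$, an edge joins $R'_v$ to $O$. Let $\Gamma_k$ be the intersection graph of the sets $R'_v$, $v\in V_k$. It contains every edge of $\Gamma$ inside $V_k$, and vertices adjacent in $\Gamma_k$ are at distance at most $3$ in $\Gamma$.

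In each component of $\Gamma_k$ choose a root, and let $W_l$ be the set of vertices at $\Gamma_k$-distance $l$ from it. We claim that a set $W\subseteq W_l$ which is connected in $\Gamma_k$ has diameter at most $15$ in $\Gamma_k$. Otherwise $l\geq8$, and $W$ contains three vertices $v_1,v_2,v_3$ at mutual distances at least $8$. Let $O'$ and $O''$ be the unions of the sets $R'_v$ over $W_0\cup\dots\cup W_{l-4}$ and over $W$, respectively. The sets $O,O',O''$ are connected and pairwise disjoint.

Follow a shortest path from $v_j$ to the root, and let $S_j^1,S_j^2,S_j^3$ be the sets $R'_v$ of its next three vertices. Then $S_j^1$ meets $O''$ but not $O'$, the set $S_j^3$ meets $O'$ but not $O''$, and $S_j^2$ meets neither. Hence the component $T_j$ of $(S_j^1\cup S_j^2\cup S_j^3)\setminus(O'\cup O'')$ that contains $S_j^2$ is joined by an edge to each of $O,O',O''$. The sets $T_1,T_2,T_3$ are pairwise disjoint, because vertices used for different $j$ are at distance at least $8-6=2$. This is a $K_{3,3}$ minor in a planar graph, and the claim follows.

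Colour each vertex by the parities of $k$ and $l$, with $l:=0$ if $k\leq1$. A monochromatic path stays in one $V_k$ and, if $k\geq2$, in one $W_l$. Its ends are therefore at distance at most $3\cdot15$.
\end{proof}

The next lemma is the only place where the restriction $p\leq4$ is used.

\begin{lemma}\label{order}
Let $p\leq4$, and let $P\subseteq\mathbb Z^p$ contain no points $q,q'$ with $q+2e\leqq q'$. There is a nondecreasing function $\theta:P\to\{0,\ldots,31\}$ with the following property: two points joined by a zigzag on which $\theta$ is constant are also joined by a zigzag of length $92$ in $P$.
\end{lemma}
\begin{proof}
First we find such a function $\theta'$, with values in $\{0,1,2,3\}$, on an arbitrary set $P'\subseteq\mathbb Z^3$. It suffices to treat finite sets, since we can exhaust $P'$ by finite sets and pass to a pointwise convergent subsequence.

Project $\mathbb R^3$ onto a plane along $(1,1,1)$. For $z\in P'$, let $R_z$ be the union of the projections of the line segments $[b,z]$ with $b\in P'$ and $b\leqq z$. If $z$ and $z'$ have a common lower bound in $P'$, then $R_z$ meets $R_{z'}$. Conversely, suppose that $y\in[b,z]$ and $y'\in[b',z']$ have the same projection. They are then comparable, say $y\leqq y'$, and $b$ is a common lower bound of $z$ and $z'$.

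Subdividing the projected segments at their ends and crossings gives a finite planar graph. So Lemma \ref{string} yields a colouring $c:P'\to\{0,1,2,3\}$ of the graph $\Gamma$ in which two points are adjacent when they have a common lower bound in $P'$. The function
$$\theta'(z):=\min\{c(t):~t\in P',~z\leqq t\}$$
is nondecreasing. Suppose that it is constant on a zigzag $z_0,\ldots,z_k$, and choose $t_i$ attaining the minimum for $z_i$. The points $t_i$ have the same colour, and consecutive ones have a common lower bound. Thus $t_0$ and $t_k$ are at distance at most $45$ in $\Gamma$. This gives a zigzag of length $92$ from $z_0$ to $z_k$.

Now consider $P$. Choose points $0=v^0,v^1,\ldots,v^{2p}=2e$ such that $v^{k+1}-v^k$ is a unit coordinate vector, say the one with index $i(k)$. Let $\tau(q)$ be the largest $k$ for which $q+v^k$ has an upper bound in $P$. Then $\tau:P\to\{0,\ldots,7\}$ is nonincreasing. If $q\leqq q'$ and $\tau(q)=\tau(q')=k$, then $q_{i(k)}=q'_{i(k)}$. Indeed, otherwise $q+v^{k+1}\leqq q'+v^k$, and so $\tau(q)>k$.

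Hence comparable points with the same value of $\tau$ lie in one of the classes $\{q\in P:\tau(q)=k,~q_{i(k)}=a\}$. Each class is order-isomorphic to a subset of $\mathbb Z^3$. Construct $\theta'$ on each class and put $\theta:=4(7-\tau)+\theta'$. This function is nondecreasing, and a zigzag on which it is constant stays in one class.
\end{proof}

\section{Highly Robust Completions in Multi-Objective Optimization}\label{section3}

Consider a provider of investment products. A product is described by its exposure $x$ to the risk factors and by a vector $y$ of nominal criteria, such as expected loss, fees and illiquidity. Estimation errors change each criterion by a linear function of the exposure. Some products are efficient for all plausible errors, but a client may want a balance of the criteria that none of them offers. The provider would like to fill these gaps without spoiling the robust products already sold. A new product with poor nominal values is not robust, while one with very good values beats an old product in some scenario. The new products must also be compatible with one another.

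Formally, an \emph{alternative} is a pair $(x,y)\in X\times\mathbb R^p$ of a decision and a nominal outcome. A \emph{problem} is a nonempty set $Z$ of alternatives. Let $\mathcal U=\prod_{i=1}^p\mathcal U_i$ with $0\in\mathcal U_i\subseteq X^*$. Each scenario $u\in\mathcal U$ gives the multi-objective program
$$(P_u):\quad\min~\big(y_1-\langle u_1,x\rangle,\ldots,y_p-\langle u_p,x\rangle\big)\quad s.t.\quad(x,y)\in Z.$$
When $Z$ is the graph of a function $f:\Omega\to\mathbb R^p$, this is the model of \cite{rah}. A general $Z$ may attach several outcomes to one decision, which amounts to allowing auxiliary variables that carry no uncertainty. Completions are allowed to use this freedom.

\begin{definition}\cite{ide,rah}
An alternative in $Z$ is a highly robust weakly efficient solution if there is no scenario in which another alternative of $Z$ is strictly better in all objectives. We call it \emph{highly robust} for short, and denote the set of these alternatives by $H_{\mathcal U}(Z)$.
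\end{definition}

The following criterion is a version of the link with isolated efficiency in \cite[Theorems 7 and 8]{rah}.

\begin{proposition}\label{crit}
Let $\mathcal U_1=\dots=\mathcal U_p=U$. An alternative $(x',y')\in Z$ is highly robust if and only if
$$\sup_{u\in U}\langle u,x-x'\rangle\leq\delta(y,y'),\quad\forall(x,y)\in Z.$$
\end{proposition}
\begin{proof}
If $\langle u,x-x'\rangle>\delta(y,y')$, then $(x,y)$ is strictly better than $(x',y')$ in the scenario $(u,\ldots,u)$. Conversely, let $(x,y)$ be strictly better in a scenario $(u_1,\ldots,u_p)$. For an index $i$ with $y_i-y'_i=\delta(y,y')$, we get $\langle u_i,x-x'\rangle>\delta(y,y')$.
\end{proof}

As in the scalarization of Pascoletti and Serafini \cite{pas}, we describe a preference by a line $y+\mathbb Re$, that is, by prescribing the differences between the objectives. We call such a line a \emph{trade-off}.

\begin{definition}\label{compl}
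A problem $Z$ is \emph{complete for $\mathcal U$} if every trade-off contains the outcome of an element of $H_{\mathcal U}(Z)$. For $C\geq1$, a \emph{$C$-completion} of $Z$ is a problem $\tilde Z\supseteq Z$ which is complete for $\mathcal U/C$ and satisfies
$$H_{\mathcal U}(Z)\subseteq H_{\mathcal U/C}(\tilde Z).$$
If all $\mathcal U_i$ equal $U$, then $\kappa_p(U)\in[1,\infty]$ is the infimum of the numbers $C$ such that every problem with $H_{\mathcal U}(Z)\neq\emptyset$ has a $C$-completion.
\end{definition}

Until section \ref{section5}, all $\mathcal U_i$ are the closed ball of some radius $r>0$ about the origin. We then write $H_r(Z)$ and speak of \emph{$r$-complete} problems. The inequality in Proposition \ref{crit} becomes $r\Vert x-x'\Vert\leq\delta(y,y')$. After scaling the outcomes, the initial radius is $r=1$, and we denote the constant in Definition \ref{compl} by $\kappa_p(X)$.

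In an $r$-complete problem, every nominally weakly efficient alternative $(x,y)$ is highly robust. Indeed, take $(x',y+te)\in H_r(Z)$. Then $r\Vert x-x'\Vert\leq-t$, while weak efficiency gives $t\geq0$. So the two alternatives coincide.

\begin{example}
Let $Z$ be the graph of $f(x):=(1-x^2+x,~1-x^2-x)$ on $[-1,1]$. Since $\delta(f(x),f(x'))=|x-x'|+x'^2-x^2$, only the decisions $\pm1$ are highly robust for $r=1$. Adding the alternatives $(x,(x,-x))$, $x\in\mathbb R$, gives a $1$-completion.
\end{example}

In the rest of this section, $Z$ is a problem with $A:=H_1(Z)\neq\emptyset$. By Proposition \ref{crit}, the set $Z\cup\Sigma$ is a $C$-completion as soon as the outcomes of $\Sigma$ meet every trade-off and
\begin{equation}\label{front}
\Vert x-x'\Vert\leq C\,\delta(y,y'),\quad\forall(x,y)\in Z\cup\Sigma,~~\forall(x',y')\in A\cup\Sigma.
\end{equation}

\begin{theorem}\label{dim}
If $\dim X=n<\infty$, then $Z$ has an $n$-completion.
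\end{theorem}
\begin{proof}
For $\Vert u\Vert\leq1$ and $v\in\mathbb R^p$, put
\begin{equation}\label{mcshane}
\phi_u(v):=\inf_{(x,y)\in Z}\big(\delta(y,v)-\langle u,x\rangle\big).
\end{equation}
We have $\phi_u(y)\leq-\langle u,x\rangle$ for $(x,y)\in Z$, with equality on $A$ by Proposition \ref{crit}. Moreover, $\phi_u(v')\leq\phi_u(v)+\delta(v,v')$ and $\phi_u(v+te)=\phi_u(v)-t$. In particular, $\phi_u$ is finite.

Let $b_1,\ldots,b_n$ be an Auerbach basis with coordinate functionals $u_1,\ldots,u_n$. Let $\Sigma$ consist of the pairs $(x,y)$ with
$$\sum_{k=1}^n\big(\phi_{u_k}(y)+\phi_{-u_k}(y)\big)=0,\qquad x=\frac12\sum_{k=1}^n\big(\phi_{-u_k}(y)-\phi_{u_k}(y)\big)b_k.$$
Its outcomes meet every trade-off. For $z=(x,y)$ and $u\in\{\pm u_1,\ldots,\pm u_n\}$, put $c_u(z):=\phi_u(y)$ if $z\in\Sigma$, and $c_u(z):=-\langle u,x\rangle$ if $z\in Z\setminus\Sigma$. In both cases $\sum_uc_u(z)=0$ and $x=\frac12\sum_k(c_{-u_k}(z)-c_{u_k}(z))b_k$. Also $c_u(z)\geq\phi_u(y)$, with equality on $A\cup\Sigma$.

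For $z=(x,y)$ and $z'=(x',y')$ as in (\ref{front}), the $2n$ numbers $d_u:=\delta(y,y')+c_u(z)-c_u(z')$ are therefore nonnegative. Hence
$$\Vert x-x'\Vert\leq\frac12\sum_k|d_{-u_k}-d_{u_k}|\leq\frac12\sum_ud_u=n\,\delta(y,y').$$
This is (\ref{front}) with $C=n$.
\end{proof}

With at most four objectives, the dependence on the dimension disappears.

\begin{theorem}\label{four}
If $p\leq4$, then $Z$ has a $5\cdot10^6$-completion, for every Banach space $X$.
\end{theorem}
\begin{proof}
\emph{Step 1: a rough choice of decisions.} For $v\in\mathbb R^p$, put
$$\alpha(v):=\inf_{(x',y')\in A}\delta(v,y'),\qquad\beta(v):=\inf_{(x,y)\in Z}\delta(y,v),\qquad w:=\alpha+\beta.$$
By Proposition \ref{crit},
\begin{equation}\label{tri}
\Vert x-x'\Vert\leq\delta(y,v)+\delta(v,y'),\quad\forall(x,y)\in Z,~~\forall(x',y')\in A.
\end{equation}
So $\alpha$ and $\beta$ are finite and $w\geq0$. The function $\alpha$ is nondecreasing and $\beta$ is nonincreasing. Furthermore, $\alpha(v+te)=\alpha(v)+t$ and $\beta(v+te)=\beta(v)-t$. Thus $w$ is constant on each trade-off. It measures the room available there for a new outcome.

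There is a map $S:\mathbb R^p\to X$, constant on each trade-off, such that
\begin{align}
\Vert S(v)-x'\Vert&\leq\delta(v,y')+\beta(v)+w(v),&&\forall(x',y')\in A,\label{SA}\\
\Vert x-S(v)\Vert&\leq\delta(y,v)+\alpha(v)+2w(v),&&\forall(x,y)\in Z.\label{SZ}
\end{align}
The right-hand sides are constant on trade-offs, so it suffices to treat one point $v$ of each. Take $(x_k,y_k)\in Z$ with $\delta(y_k,v)\to\beta(v)$. If $w(v)>0$, let $S(v):=x_k$ for a large $k$. If $w(v)=0$, then $\{x_k\}$ is a Cauchy sequence by (\ref{tri}), and we let $S(v)$ be its limit. In both cases (\ref{tri}) gives (\ref{SA}). Adding (\ref{tri}) and (\ref{SA}), and letting $\delta(v,y')\to\alpha(v)$, gives (\ref{SZ}).

Apply (\ref{SA}) at two points $v$ and $v'$, and let $\delta(v',y')\to\alpha(v')$. If $\alpha$ and $\beta$ are nonnegative at both points, we obtain
\begin{equation}\label{SS}
\Vert S(v)-S(v')\Vert\leq\delta(v,v')+2w(v)+3w(v').
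\end{equation}

\emph{Step 2: a monotone partition.} Put $\Theta_0:=2$ where $\beta\leq0$, and $\Theta_0:=-2$ where $\alpha\leq0<\beta$. Elsewhere, let $\Theta_0$ be $\lfloor\log_2\alpha\rfloor-\lfloor\log_2\beta\rfloor$ truncated to $[-2,2]$. Then $\Theta_0$ is nondecreasing. The set $G:=\{|\Theta_0|\leq1\}$ is the disjoint union of the cells
$$G_{ij}:=\{v:~2^i\leq\alpha(v)<2^{i+1},~2^j\leq\beta(v)<2^{j+1}\},\qquad|i-j|\leq1.$$
Comparable points of $G$ with the same value of $\Theta_0$ lie in the same cell.

Fix a cell $G_{ij}$ and put $h:=2^i$, so that $h\leq w\leq6h$ on it. Let $q(v):=\lfloor v/h\rfloor\in\mathbb Z^p$, with coordinatewise rounding. If $q(v)+2e\leqq q(v')$, then $\alpha(v')\geq\alpha(v)+h$, which cannot happen within the cell. So Lemma \ref{order} provides a function $\theta$ on $q(G_{ij})$. If $v,v'\in G_{ij}$ and $q(v)\leqq q(v')$, then $\delta(v,v')\leq h$, and (\ref{SS}) gives
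\begin{equation}\label{step}
\Vert S(v)-S(v')\Vert\leq31h.
\end{equation}

Put $N:=128$ and $K:=92\cdot31$. Define $\Theta:=32(\Theta_0+2)+\theta\circ q$ on each cell, and $\Theta:=32(\Theta_0+2)$ outside $G$. Then $\Theta:\mathbb R^p\to\{0,\ldots,N\}$ is nondecreasing, and $G=\{0<\Theta<N\}$.

Call two points of $G$ equivalent if they are joined by a zigzag on which $\Theta$ is constant. Such a zigzag stays in one cell, and $q$ maps it to a zigzag on which $\theta$ is constant. Choose a point in each equivalence class, and let $S'(v)$ be the value of $S$ at the chosen point of the class of $v$. By Lemma \ref{order} and (\ref{step}),
\begin{equation}\label{Sprime}
\Vert S'(v)-S(v)\Vert\leq Kw(v),\quad\forall v\in G.
\end{equation}
By construction, $S'$ agrees at comparable points of $G$ at which $\Theta$ agrees.

\emph{Step 3: averaging.} The interval $L(v):=\{t:v+te\in G\}$ lies in $(-\alpha(v),\beta(v))$ and contains its middle third. So its length satisfies $|L(v)|\geq w(v)/3$. If $w(v)>0$, let $\sigma(v)$ be the mean of the step function $t\mapsto S'(v+te)$ over $L(v)$. Otherwise, let $\sigma(v):=S(v)$. Then $\sigma$ is constant on trade-offs, and $\Vert\sigma-S\Vert\leq Kw$.

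We have $\Theta(v+te)=0$ for $t<-\alpha(v)$, and $\Theta(v+te)=N$ for $t\geq\beta(v)$. So we may define
$$\phi(v):=\int_{\mathbb R}\Big(\frac{\Theta(v+te)}N-\mathbf 1_{(0,\infty)}(t)\Big)dt,\qquad\Sigma:=\{(\sigma(v),v):~\phi(v)=0\}.$$
Since $\phi(v+te)=\phi(v)+t$, the outcomes of $\Sigma$ meet every trade-off. If $\phi(v)=0$, then
\begin{equation}\label{middle}
\beta(v)=\int_{-\infty}^{\beta(v)}\frac{\Theta(v+te)}N\,dt\geq\frac{w(v)}{3N},\qquad
\alpha(v)=\int_{-\alpha(v)}^\infty\Big(1-\frac{\Theta(v+te)}N\Big)dt\geq\frac{w(v)}{3N}.
\end{equation}

\emph{Step 4: verification of (\ref{front}).} Let $\phi(v)=0$ and $(x,y)\in Z$. Since $\delta(y,v)\geq\beta(v)$, the estimates (\ref{SZ}) and (\ref{middle}) give
$$\Vert x-\sigma(v)\Vert\leq\delta(y,v)+(K+3)w(v)\leq\big(1+3N(K+3)\big)\delta(y,v).$$
Likewise, (\ref{SA}) gives $\Vert\sigma(v)-x'\Vert\leq(1+3N(K+2))\delta(v,y')$ for $(x',y')\in A$.

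Finally, let $\phi(v)=\phi(v')=0$. Put $d:=\delta(v,v')$ and $v'':=v'+de$, so that $v\leqq v''$. Then
$$\int_{\mathbb R}\big(\Theta(v''+te)-\Theta(v+te)\big)dt=N\big(\phi(v'')-\phi(v)\big)=Nd.$$
The integrand takes nonnegative integer values. So $d\geq0$, and the set $E$ on which the integrand is nonzero has measure at most $Nd$. Put $L_0:=L(v)\setminus E=L(v'')\setminus E$. For $t\in L_0$ we have $S'(v+te)=S'(v''+te)$.

If $L_0$ has measure zero, then $w(v),w(v')\leq3Nd$. In this case (\ref{SS}) gives
$$\Vert\sigma(v)-\sigma(v')\Vert\leq\big(1+3N(2K+5)\big)d.$$
Otherwise, let $\bar\sigma$ be the mean of $S'(v+te)$ over $L_0$. By (\ref{Sprime}),
$$\Vert\sigma(v)-\bar\sigma\Vert\leq\frac{|L(v)\cap E|}{|L(v)|}\,2Kw(v)\leq6KNd.$$
The same bound holds for $\sigma(v'')=\sigma(v')$. Thus (\ref{front}) holds in all cases with $C=12KN<5\cdot10^6$.
\end{proof}

\section{Characterization of Completability}\label{section4}

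We now show that Theorem \ref{dim} is optimal for five or more objectives. Rectangles in the plane will encode trade-offs, and a completion will assign a decision and a height to each rectangle. When a rectangle shrinks, its height must drop in proportion to the movement of its decision. We build a family of rectangles that forces a large total movement, although the heights prescribed on its largest and smallest members differ little.

Let $\dim X=n<\infty$ and $0<\eta<1$. Choose a finite set $J=-J$ of unit vectors of $X^*$ such that
$$\max_{u\in J}\langle u,x\rangle\geq(1-\eta)\Vert x\Vert,\quad\forall x\in X.$$
Put $M:=|J|$. Denote the unit coordinate vectors of $\mathbb R^J$ by $e_u$ and their sum by $\mathbf 1$. The map $\iota x:=(\langle u,x\rangle)_{u\in J}$ is injective, and its range does not contain $\mathbf 1$. So there is a linear map $Q:\mathbb R^J\to X$ with $Q\iota=\mathrm{id}$ and $Q\mathbf 1=0$. Put $\pi:=\mathrm{id}-\iota Q$. Then $\pi\mathbf 1=\mathbf 1$, and
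\begin{equation}\label{trace}
\sum_{u\in J}u=0,\qquad\sum_{u\in J}\langle u,Qe_u\rangle=\operatorname{tr}(\iota Q)=\operatorname{tr}(Q\iota)=n.
\end{equation}

For a finitely supported probability $\omega$ on the lattice $\varepsilon\mathbb Z^J$, put $\check\omega(b):=\min_{u\in J}\omega(b+\varepsilon e_u)$. Given $D>0$, we call $\omega$ \emph{$D$-rigid} if
\begin{equation}\label{rigid}
\sum_{b\in\varepsilon\mathbb Z^J}\sum_{u\in J}\check\omega(b)\,\Vert s(b+\varepsilon e_u)-s'(b+\varepsilon e_{-u})\Vert\geq2(1-\eta)n\varepsilon
\end{equation}
for all maps $s,s':\varepsilon\mathbb Z^J\to X$ that differ from $Q$ by at most $D$ at every point. Lattice translates of a $D$-rigid probability are $D$-rigid, because $Q$ is linear. Convex combinations of $D$-rigid probabilities are $D$-rigid, because $\check\omega$ is concave in $\omega$.

\begin{lemma}\label{exrigid}
Let $D>0$. For all sufficiently small $\varepsilon>0$, there is a $D$-rigid probability $\omega_0$ on $\varepsilon\mathbb Z^J$ with rational values and with support in $\{h:\Vert\pi h\Vert_\infty\leq1\}$.
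\end{lemma}
\begin{proof}
The map $(Q,\pi)$ identifies $\mathbb R^J$ with $X\times\ker Q$. Take nonzero smooth functions $\varphi_1,\varphi_2\geq0$ with compact supports in $X$ and in $\{h\in\ker Q:\Vert h\Vert_\infty\leq1/2\}$, respectively. Let $\varphi(h)$ be $\varphi_1(Qh/\rho)\varphi_2(\pi h)$, normalized to have integral one. The functional $\xi(h):=\sum_u\partial_u\varphi(h)\,u\in X^*$ is the derivative of $x\mapsto\varphi(h+\iota x)$ at zero. Hence $\int\Vert\xi\Vert=O(1/\rho)$, and we fix $\rho$ with $D\int\Vert\xi\Vert<\eta n/2$.

Let $\psi$ be the restriction of $\varepsilon^M\varphi$ to the lattice. By (\ref{trace}), we have $\sum_u\varphi(a-\varepsilon e_u)u=-\varepsilon\xi(a)+O(\varepsilon^2)$ uniformly in $a$. Convergence of Riemann sums gives, as $\varepsilon\downarrow0$,
$$\sum_a\psi(a)\to1,\qquad\sum_a\max_u\psi(a-\varepsilon e_u)\to1,\qquad\frac1\varepsilon\sum_a\Big\Vert\sum_u\psi(a-\varepsilon e_u)u\Big\Vert\to\int\Vert\xi\Vert.$$
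For small $\varepsilon$, the function $a\mapsto(1-\eta/2)\max_u\psi(a-\varepsilon e_u)$ has sum less than one and is supported in $\{\Vert\pi a\Vert_\infty\leq1\}$. Let $\omega_0$ be a rational probability that dominates it and has the same support. Then $\check\omega_0\geq(1-\eta/2)\psi$.

For small $\varepsilon$ and every $s$ within $D$ of $Q$, the identities (\ref{trace}) give
\begin{align*}
\sum_{b,u}\psi(b)\langle u,s(b+\varepsilon e_u)\rangle
&=n\varepsilon\sum_b\psi(b)+\sum_a\Big\langle\sum_u\psi(a-\varepsilon e_u)u,\ s(a)-Qa\Big\rangle\\
&\geq(1-\eta/2)n\varepsilon.
\end{align*}
Write the same inequality for $s'$, replace $u$ by $-u$ in it, and add the two. This yields
$$\sum_{b,u}\psi(b)\langle u,s(b+\varepsilon e_u)-s'(b+\varepsilon e_{-u})\rangle\geq2(1-\eta/2)n\varepsilon.$$
Since $\Vert u\Vert=1$ and $(1-\eta/2)^2\geq1-\eta$, the inequality (\ref{rigid}) follows.
\end{proof}

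Given such an $\omega_0$, let $\omega_k$ be the law of $h-\varepsilon(e_{u_1}+\dots+e_{u_k})$. Here $h$ has law $\omega_0$, the $u_i$ are uniform on $J$, and all these variables are independent. Each $\omega_k$ is rational and $D$-rigid.

By a \emph{rectangle} we mean a compact axis-parallel rectangle in $\mathbb R^2$ with nonempty interior. The next lemma is the core of the lower bound.

\begin{lemma}\label{tower}
For each $k\geq0$ there are a finite family $\mathcal R$ of rectangles $R$ with labels $\ell(R)\in\varepsilon\mathbb Z^J$, a subfamily $\mathcal T$ of \emph{tops}, and a subfamily $\mathcal B$ of \emph{bottoms}, with the following properties.
\begin{itemize}
\item[(a)] The labels of the tops lie in the support of $\omega_0$. The label of a uniformly chosen bottom has law $\omega_k$.
\item[(b)] No top is contained in another top or in a bottom. On each axis, the projections of the bottoms are pairwise disjoint.
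\item[(c)] If a bottom $B$ meets a top $T$, then $\ell(B)\leqq\ell(T)$.
\item[(d)] For each $R\in\mathcal R$ there are a bottom $B$ and a top $T$ with $B\subseteq R\subseteq T$ and $\Vert\ell(R)-\ell(T)\Vert_1\leq k\varepsilon$.
\item[(e)] Let $\sigma$ and $\Psi$ be functions on the set of all rectangles, with values in $X$ and $\mathbb R$. Suppose that $\Vert\sigma(R)-Q\ell(R)\Vert\leq D$ for $R\in\mathcal R$, and that
\begin{equation}\label{causal}
\Vert\sigma(R)-\sigma(R')\Vert\leq\Psi(R)-\Psi(R')\quad\text{whenever }R'\subseteq R.
\end{equation}
Then the mean of $\Psi$ over $\mathcal T$ exceeds its mean over $\mathcal B$ by at least $k(1-\eta)^2n\varepsilon/M$.
\end{itemize}
\end{lemma}
\begin{proof}
For $k=0$, take as tops unit squares with disjoint projections, labelled in the proportions given by $\omega_0$. Inside each, take a smaller square with the same label as a bottom. Property (e) holds because (\ref{causal}) makes $\Psi$ monotone.

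Suppose that the family has been built for $k$. Put $m:=|\mathcal B|$, and choose an integer $L>m$ with $(1-m/L)^2\geq1-\eta$.

\emph{Copies.} A copy of the family is its image under a product of two increasing homeomorphisms of $\mathbb R$, with the labels kept. Every copy satisfies (a)--(e). Number the bottoms $B_1,\ldots,B_m$ from left to right. For $1\leq i,j\leq L$, take a \emph{horizontal} copy which lies in a closed horizontal strip inside $\mathbb R\times(2j,2j+1)$, and in which $B_l$ projects onto $[2(i+l),2(i+l)+1]$ on the first axis for each $l$. This is possible by (b). Choose the $L^2$ strips pairwise disjoint. Construct $L^2$ \emph{vertical} copies in the same way, with the axes exchanged. Make all strips so thin that no top fits into a strip of the other direction.

The new tops are the tops of all the copies. We call the $2mL^2$ bottoms of the copies \emph{old bottoms}. For $m<i,j\leq L$, call the square $[2i,2i+1]\times[2j,2j+1]$ a \emph{crossing}. A crossing contains exactly one horizontal image $B^h$ and one vertical image $B^v$ of each $B\in\mathcal B$. The former spans its width and the latter spans its height. So $B^h\cap B'^v$ is a rectangle for all $B,B'\in\mathcal B$.

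\emph{New bottoms.} Give each old bottom mass one, divided into $M$ equal portions indexed by $u\in J$. The portion $u$ of an old bottom with label $a$ will be moved to subrectangles with label $a-\varepsilon e_u$.

In each crossing, consider the triples $(B,B',u)\in\mathcal B\times\mathcal B\times J$ such that $\ell(B)-\varepsilon e_u=\ell(B')-\varepsilon e_{-u}$, and call this common value $b$. For each such triple, take the mass
$$\lambda(B,B',u):=\frac{\check\omega_k(b)}{Mm\,\omega_k(\ell(B))\,\omega_k(\ell(B'))}$$
from the portion $u$ of $B^h$, and the same mass from the portion $-u$ of $B'^v$. Put both on $B^h\cap B'^v$, with label $b$. Exactly $m\,\omega_k(a)$ members of $\mathcal B$ have label $a$. So the total taken from the portion $u$ of $B^h$ is $\check\omega_k(b)/(M\omega_k(\ell(B)))\leq1/M$, and likewise for $B'^v$.

Move what remains of each portion, with its prescribed label, to a subrectangle of its old bottom that avoids all strips of the other direction. Such subrectangles exist near the ends of the old bottom. This step includes the old bottoms outside the crossings.

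All masses are rational. Replace each rectangle that received positive mass by a proportional number of small subrectangles with the same label. Choose them smaller than all tops and with pairwise disjoint projections on both axes. These are the new bottoms. Together with the members of all the copies, they form the new family $\mathcal R$.

\emph{Verification.} Properties (a), (b) and (d) for $k+1$ follow directly from the construction. A new bottom meets only the strips of the one or two old bottoms from which its mass came. So if it meets a top $T$, then one of these old bottoms lies in the same copy as $T$ and meets $T$. Since labels only decrease, (c) follows.

Let $\sigma$ and $\Psi$ be as in (e). By the induction hypothesis, applied to each copy, the mean of $\Psi$ drops by at least $k(1-\eta)^2n\varepsilon/M$ from the tops to the old bottoms. Moving mass to a subrectangle never increases the integral of $\Psi$. By (\ref{causal}), the move associated with a triple decreases this integral by at least
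$$\lambda(B,B',u)\big(\Psi(B^h)+\Psi(B'^v)-2\Psi(B^h\cap B'^v)\big)\geq\lambda(B,B',u)\,\Vert\sigma(B^h)-\sigma(B'^v)\Vert.$$
Fix a crossing. Let $s(a)$ and $s'(a)$ be the means of $\sigma(B^h)$ and $\sigma(B^v)$ over the members $B\in\mathcal B$ with label $a$. If there is none, put $s(a)=s'(a):=Qa$. Both maps are within $D$ of $Q$. By convexity of the norm and (\ref{rigid}), the decrease in this crossing is at least
$$\frac mM\sum_{b,u}\check\omega_k(b)\,\Vert s(b+\varepsilon e_u)-s'(b+\varepsilon e_{-u})\Vert\geq\frac{2m(1-\eta)n\varepsilon}M.$$
There are $(L-m)^2$ crossings, and the total mass is $2mL^2$. So the mean of $\Psi$ drops by at least $(1-\eta)^2n\varepsilon/M$ from the old bottoms to the new ones. This proves (e).
\end{proof}

\begin{theorem}\label{lower}
Let $p\geq5$ and $1\leq C<n=\dim X<\infty$. There is a finite problem $Z_0$, which is the graph of a function, such that
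\begin{itemize}
\item[i)] $Z_0\subseteq H_1(co\,Z_0)$;
\item[ii)] no $(1/C)$-complete problem $\tilde Z$ satisfies $Z_0\subseteq H_{1/C}(\tilde Z)$.
\end{itemize}
In particular, neither $Z_0$ nor the multi-objective linear program $co\,Z_0$ has a $C$-completion.
\end{theorem}
\begin{proof}
\emph{Parameters.} Choose $\eta\in(0,1)$ and $t>0$ with
\begin{equation}\label{choice}
C(t+4)<(1-\eta)^3nt,
\end{equation}
and take $J,M,Q,\pi$ as above. Put
$$\Delta:=\frac{3+Mt\max_u\Vert\pi e_u\Vert_\infty}{1-\eta},\qquad D:=C\Delta+1+Mt\max_u\Vert Qe_u\Vert.$$
For a positive integer $k$, let $\varepsilon:=Mt/k$. The numbers $\Delta$ and $D$ do not depend on $k$. The random vector $\zeta:=\varepsilon(e_{u_1}+\dots+e_{u_k})-t\mathbf 1$ has mean zero, and each coordinate has variance at most $M^2t^2/k$. Fix $k$ so large that Lemma \ref{exrigid} applies and $\mathbf E\Vert\pi\zeta\Vert_\infty\leq1$. Take the family of Lemma \ref{tower}, and call its tops and bottoms \emph{terminals}.

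\emph{The problem.} Define the heights of the tops $T$ and of the bottoms $B$ by
$$g(T):=\frac2{1-\eta},\qquad g(B):=\frac1{1-\eta}\min_{u\in J}\,(\pi\ell(B))_u.$$
By (a), for a uniformly chosen bottom, $\pi\ell(B)$ has the law of $\pi h-t\mathbf 1-\pi\zeta$, where $\Vert\pi h\Vert_\infty\leq1$. Hence $g(T)-g(B)\leq\Delta$ for all $T$ and $B$, and
\begin{equation}\label{drop}
\frac1{|\mathcal T|}\sum_{T\in\mathcal T}g(T)-\frac1{|\mathcal B|}\sum_{B\in\mathcal B}g(B)\leq\frac{t+4}{1-\eta}.
\end{equation}
If $B\subseteq T$, then (c) gives, for each $u\in J$,
$$\langle u,Q\ell(B)-Q\ell(T)\rangle\leq(\pi\ell(T))_u-(\pi\ell(B))_u\leq(1-\eta)\big(g(T)-g(B)\big)-1.$$
Choose pairwise distinct decisions $x_R$ for the terminals, with $\Vert x_R-Q\ell(R)\Vert\leq1/4$. Then
\begin{equation}\label{slack}
\Vert x_B-x_T\Vert\leq g(T)-g(B)-\tfrac12\quad\text{whenever }B\subseteq T.
\end{equation}

For any rectangle $R=[a_1,b_1]\times[a_2,b_2]$, put $q(R):=(c_0-a_1,c_0+b_1,c_0-a_2,c_0+b_2)$. The constant $c_0$ is chosen so that $q\geqq0$ on the terminals. Then $R'\subseteq R$ if and only if $q(R')\leqq q(R)$. For a large $\Lambda>1$, put
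$$Y(R):=\big(\Lambda^{q_1(R)},\Lambda^{q_2(R)},\Lambda^{q_3(R)},\Lambda^{q_4(R)},0,\ldots,0\big)\in\mathbb R^p.$$
Let $Z_0$ consist of the alternatives $z_R=(x_R,y_R)$ with $y_R:=Y(R)-g(R)e$, where $R$ is a terminal.

\emph{Proof of i).} Fix a terminal $R$ and a convex combination $(x,y)=\sum\lambda_{R'}z_{R'}$. We must show that $\Vert x-x_R\Vert\leq\delta(y,y_R)$. By homogeneity, we may assume $\lambda_R=0$. Let $K$ bound $\Vert x_{R'}-x_R\Vert+|g(R')-g(R)|$ over all pairs of terminals. Let $\mu$ be the total weight of the terminals $R'\not\subseteq R$.

If $R'\subseteq R$ and $R'\neq R$, then $R'$ is a bottom and $R$ is a top, by (b). So the last coordinate and (\ref{slack}) give
$$\delta(y,y_R)-\Vert x-x_R\Vert\geq\tfrac12(1-\mu)-\mu K.$$
This is nonnegative if $\mu\leq1/(2K+1)$. Otherwise there is an $i\leq4$ such that the terminals with $q_i(R')>q_i(R)$ have total weight at least $1/(8K+4)$. Let $c$ be the least positive difference between coordinates of the vectors $q(R')$ of terminals. The $i$-th coordinate gives
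$$\delta(y,y_R)-\Vert x-x_R\Vert\geq\Lambda^{q_i(R)}\Big(\frac{\Lambda^c}{8K+4}-1\Big)-K.$$
This is nonnegative once $\Lambda^c\geq(8K+4)(K+1)$, and neither $c$ nor $K$ depends on $\Lambda$.

\emph{Proof of ii).} Suppose that such a problem $\tilde Z$ exists. For every rectangle $R$, choose an element $(\sigma(R),Y(R)-\tilde g(R)e)$ of $H_{1/C}(\tilde Z)$, taking $z_R$ if $R$ is a terminal. If $R'\subseteq R$, then $Y(R')\leqq Y(R)$, with equality in the last coordinate because $p\geq5$. Therefore
$$\delta\big(Y(R')-\tilde g(R')e,~Y(R)-\tilde g(R)e\big)=\tilde g(R)-\tilde g(R').$$
By Proposition \ref{crit}, the inequality (\ref{causal}) holds with $\Psi:=C\tilde g$.

For $R\in\mathcal R$, take $B\subseteq R\subseteq T$ as in (d). Then $\Vert\sigma(R)-x_T\Vert\leq\Psi(T)-\Psi(B)\leq C\Delta$. Since $k\varepsilon=Mt$, it follows that $\Vert\sigma(R)-Q\ell(R)\Vert\leq D$. Now (e) and (\ref{drop}) give
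$$(1-\eta)^2nt\leq\frac{C(t+4)}{1-\eta},$$
which contradicts (\ref{choice}).
\end{proof}

In infinite dimensions, these finite examples can be combined into one problem.

\begin{theorem}\label{infinite}
Let $p\geq5$ and $\dim X=\infty$. There are a countable compact set $\Omega\subseteq X$ and a continuous function $f:\Omega\to\mathbb R^p$ whose graph $Z$ satisfies $H_1(Z)=Z$ and has no $C$-completion for any $C$.
\end{theorem}
\begin{proof}
For an integer $k\geq1$, choose a subspace $X_k$ of finite dimension $n>k^2$ and a projection $P_k$ onto it with $\Vert P_k\Vert\leq\sqrt n$. Apply Theorem \ref{lower} in $X_k$ with $C=k\sqrt n<n$, and call the resulting problem $Z_k$. Then $H_1(Z_k)=Z_k$. Moreover, no $(1/k)$-complete problem $\tilde Z\subseteq X\times\mathbb R^p$ satisfies $Z_k\subseteq H_{1/k}(\tilde Z)$. Otherwise its image under $(x,y)\mapsto(P_kx,y)$ would contradict Theorem \ref{lower}, by Proposition \ref{crit}.

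Both properties are preserved by translations and positive dilations of $X\times\mathbb R^p$. Fix $x_0\in X$ with $\Vert x_0\Vert=1/2$, and put $y_0:=(1,-1,0,\ldots,0)$. We may thus assume that $Z_k$ lies within distance $2^{-k-5}$ of $2^{-k}(x_0,y_0)$, in the norm $\max\{\Vert x\Vert,\Vert y\Vert_\infty\}$. Put $Z_\infty:=\{(0,0)\}$ and $Z:=\bigcup_{1\leq k\leq\infty}Z_k$.

Let $k<l\leq\infty$ and $d:=2^{-k}-2^{-l}\geq2^{-k-1}$. Suppose that one of $(x,y)$ and $(x',y')$ lies in $Z_k$ and the other in $Z_l$. Then
$$0<\frac d2-2^{-k-4}\leq\Vert x-x'\Vert\leq\frac d2+2^{-k-4}\leq d-2^{-k-4}\leq\delta(y,y').$$
So $H_1(Z)=Z$, and $Z$ is the graph of a function. This function is continuous because $Z$ is compact. A $C$-completion of $Z$ would contradict the choice of $Z_k$ for $k\geq C$.
\end{proof}

Theorems \ref{dim}, \ref{four}, \ref{lower} and \ref{infinite} together answer the question of the introduction.

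\begin{corollary}\label{main}
For every Banach space $X\neq\{0\}$,
$$\kappa_p(X)\leq\min\{\dim X,~5\cdot10^6\}\quad\text{if }p\leq4,\qquad\kappa_p(X)=\dim X\quad\text{if }p\geq5.$$
Every problem with a highly robust solution has a $C$-completion for some $C$ if and only if $p\leq4$ or $\dim X<\infty$.
\end{corollary}

\section{Completions With Special Uncertain Sets}\label{section5}

We finally examine how the results depend on the shape of the uncertain sets.

\subsection{Ellipsoidal And Other Bounded Uncertain Sets}

The dichotomy in Corollary \ref{main} does not require the uncertain sets to be balls, or to be equal.

\begin{corollary}
Let the sets $\mathcal U_i$ be bounded and contain the origin in their norm interiors. Every problem with $H_{\mathcal U}(Z)\neq\emptyset$ has a $C$-completion for some $C$ if and only if $p\leq4$ or $\dim X<\infty$.
\end{corollary}
\begin{proof}
Suppose that each $\mathcal U_i$ lies between the balls of radii $r$ and $r'$, where $0<r\leq r'$. Then $H_{r'/C}(Z)\subseteq H_{\mathcal U/C}(Z)\subseteq H_{r/C}(Z)$ for all $Z$ and $C$. So a $C$-completion for the initial radius $r$ is a $(Cr'/r)$-completion for $\mathcal U$. For the converse, scale the problem of Theorem \ref{infinite} so that $H_{r'}(Z)=Z$.
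\end{proof}

For symmetric uncertainty of finite rank and five or more objectives, only the rank matters. In particular, an ellipsoid and a box of the same dimension have the same constant.

\begin{corollary}\label{rank}
Let $U=-U\subseteq X^*$ be a compact convex set of finite dimension $n\geq1$. Then $\kappa_p(U)=n$ for $p\geq5$, and $\kappa_p(U)\leq\min\{n,5\cdot10^6\}$ for $p\leq4$.
\end{corollary}
\begin{proof}
The seminorm $x\mapsto\max_{u\in U}\langle u,x\rangle$ induces a norm on the quotient of $X$ by its kernel, which has dimension $n$. The criterion in Proposition \ref{crit} depends only on the classes of the decisions. So problems and completions can be projected to the quotient and lifted from it, and Corollary \ref{main} applies.
\end{proof}

\subsection{Polyhedral Uncertain Sets}

Without symmetry, the shape does matter. The last theorem identifies the polytopes that need no shrinking. We use a classical fact \cite[Chapter II, \S3]{alf}. A finite-dimensional compact convex set is a simplex if and only if, for all affine functions $a_1,a_2,b_1,b_2$ on it with $a_i\leq b_j$ for all $i,j$, there is an affine function $c$ with $a_i\leq c\leq b_j$ for all $i,j$.

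\begin{theorem}
Let $p\geq3$, and let $U\subseteq X^*$ be a polytope that contains the origin. Then $\kappa_p(U)=1$ if and only if $U$ is a simplex.
\end{theorem}
\begin{proof}
Every affine function on $U$ has the form $u\mapsto g+\langle u,x\rangle$ with $g\in\mathbb R$ and $x\in X$.

Let $U$ be a simplex with vertices $u_0,\ldots,u_n$, and let $A:=H_{\mathcal U}(Z)\neq\emptyset$. Define $\phi_{u_k}$ by (\ref{mcshane}). For $v\in\mathbb R^p$, choose $g(v)$ and $\sigma(v)$ with $g(v)+\langle u_k,\sigma(v)\rangle=-\phi_{u_k}(v)$ for all $k$. The number $g(v)$ is uniquely determined, and $g(v+te)=g(v)+t$. So the outcomes of $\Sigma:=\{(\sigma(v),v):g(v)=0\}$ meet every trade-off. We have $\langle u_k,x\rangle\leq-\phi_{u_k}(y)$ on $Z\cup\Sigma$, with equality on $A\cup\Sigma$. Hence, for $(x,y)\in Z\cup\Sigma$ and $(x',y')\in A\cup\Sigma$,
$$\langle u_k,x-x'\rangle\leq\phi_{u_k}(y')-\phi_{u_k}(y)\leq\delta(y,y').$$
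By Proposition \ref{crit}, $Z\cup\Sigma$ is a $1$-completion.

Conversely, let $\kappa_p(U)=1$, and let $a_i\leq b_j$ be affine functions on $U$. Let $e_1,e_2$ be the first two unit vectors of $\mathbb R^p$, and let $\Lambda>0$. Represent an affine function $g+\langle\cdot,x\rangle$ by the alternative $(x,Y-ge)$, where $Y=-\Lambda e_i$ for $a_i$ and $Y=\Lambda e_j$ for $b_j$. For the ordered pairs $(a_i,b_j)$, the inequality of Proposition \ref{crit} says exactly that $a_i\leq b_j$ on $U$. For the other ordered pairs of distinct alternatives, it holds when $\Lambda$ is large. So these four alternatives form a problem in which all of them are highly robust.

For $1<C\leq2$, take a $C$-completion and a highly robust alternative $(x_C,-g_Ce)$ in it. By Proposition \ref{crit}, the function $c_C:=g_C+\langle\cdot,x_C\rangle$ satisfies $a_i\leq c_C\leq b_j$ on $U/C$. These affine functions are uniformly bounded on $U/2$. So they have a limit point $c$ as $C\downarrow1$, and $a_i\leq c\leq b_j$ on $U$. Thus $U$ is a simplex.
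\end{proof}

\end{document}
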